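\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}

\title{On the Cost of Completeness in Conflict-Based Search:\\
Doubly Exponential Bounds for Duplicate Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporally-relative duplicate pruning (TRDP) was proposed so that Conflict-Based Search (CBS) can stop on unsolvable multi-agent pathfinding (MAPF) instances. We ask how large the constraint tree must be when it stops. We consider classic MAPF, an exact low-level search, and instances in which every agent could reach its goal alone. Suppose that $r\ge2$ agents each start beside a free vertex of their own, joined by a two-way edge. On \emph{every} such unsolvable instance, and for every choice of splits, CBS with TRDP generates at least $r^{(2^{r-1}-1)/2}$ nodes. This exceeds $10^{57}$ for $r=8$. The growth remains doubly exponential if the search may branch on arbitrary properties of single paths. For a fixed number $k\ge2$ of agents on directed graphs with $n$ vertices, we determine the worst case. The logarithm of the size of the smallest tree lies between $\Omega(n^{k+1})$ and $O(n^{k+1}\log n)$ for TRDP. It is $\Theta(n^k\log n)$ when positive constraints are added, and $\Theta(n^{k-1}\log n)$ with arbitrary single-agent constraints. The last bound comes from a tight deterministic lower bound for multiparty collision finding with any number of pigeons.
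\end{abstract}

\section{Introduction}

In multi-agent pathfinding (MAPF)~\cite{stern}, $k$ agents on a graph with $n$ vertices must travel to their goals without colliding. Conflict-Based Search (CBS)~\cite{cbs} plans for each agent separately. When two paths collide, it branches on which agent must give way, and the branches form a constraint tree (CT).

On an unsolvable instance this tree may be infinite. For classic MAPF on undirected graphs one can cut it off, using a polynomial bound on the length of a solution~\cite{kms}. Walker and Sturtevant~\cite{trdp} set this remedy aside because it allows a tree whose size is exponential in a polynomial of $n$. They propose temporally-relative duplicate pruning (TRDP) instead. If a plan has the same configuration at two times, TRDP branches $k$ ways, on which agent must be in different places at those times. For two agents trying to swap in corridors of two to five cells, they report trees of 5, 36, 541 and about 27{,}000 nodes.

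How large must such a tree be, if every split is chosen as well as possible? We answer this for classic MAPF with an exact low-level search, assuming throughout that each agent has some path to its goal.

Our first result holds instance by instance. If an instance is unsolvable and $r\ge2$ agents can each step back and forth between their start and a free vertex of their own, then the tree has at least $r^{(2^{r-1}-1)/2}$ nodes. Take the two-cell swap and add eight bystanders, each already at its goal in a separate two-cell component. More than $10^{57}$ nodes are now needed. If $k$ agents start in alternate cells of a corridor with $2k$ cells and must reverse their order, the tree is doubly exponential in $n$. On these instances TRDP is asymptotically far worse than the cutoff.

Our second result measures what stronger constraints can save. For fixed $k\ge2$ and directed graphs, the worst case is given in Table~\ref{tab:main}. Each strengthening lowers the exponent of $n$ by exactly one. The middle bound is attained by a simple optimal and complete variant of CBS. The last lower bound still holds if the search may use any conflict reasoning about up to $k-1$ agents.

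\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Splits allowed & Lower bound & Upper bound\\
\midrule
Conflicts and duplicates (plain) & $\Omega(n^{k+1})$ & $O(n^{k+1}\log n)$\\
Also positive constraints (atomic) & $\Omega(n^{k}\log n)$ & $O(n^{k}\log n)$\\
Also any single-agent constraint (general) & $\Omega(n^{k-1}\log n)$ & $O(n^{k-1}\log n)$\\
\bottomrule
\end{tabular}
\caption{Logarithm of the size of the smallest CT that proves unsolvability, in the worst case over directed graphs with $n$ vertices, for fixed $k\ge2$.}
\label{tab:main}
\end{table}

\section{Problem Definition}

An instance consists of a directed graph $G=(V,E)$ with $|V|=n$, and $k\ge2$ agents with distinct starts and distinct goals. An undirected, or \emph{two-way}, edge is a pair of opposite arcs.

A \emph{path} of agent $i$ is a map $\pi_i:\{0,1,\dots\}\to V$ that begins at $start_i$, waits or follows an arc at each step, and eventually stays at $goal_i$. Its \emph{cost} is the first time from which it stays there. We assume that every agent has a path, since otherwise CBS stops at the root.

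A \emph{plan} $\Pi$ has one path for each agent. Its \emph{configuration} at time $t$ is $\Pi(t)=(\pi_1(t),\dots,\pi_k(t))$. Its \emph{makespan} is the largest cost and its \emph{flowtime} is the sum of the costs. Either may be the objective. Two agents have a \emph{vertex conflict} if they occupy the same vertex at the same time, and a \emph{swap conflict} if they exchange vertices in one step. A \emph{solution} is a plan with no conflict.

\section{Background and Motivation}

Gordon, Filmus and Salzman~\cite{gordon} bound the size of the CT in terms of the optimal cost, which requires a solvable instance. Exponentially large trees arise on solvable instances from symmetries between two agents, and special constraints remove those symmetries~\cite{symmetry}. Disjoint splitting~\cite{disjoint} uses positive constraints to keep subtrees from overlapping.

The closest work on unsolvable instances is by Yehoshua, Felner and Stern~\cite{cbsstar}. They show that TRDP as published can produce an infinite branch on a four-vertex path. They obtain a complete algorithm, CBS*, by merging agents and searching their joint space. An infinite branch leaves open whether better choices of splits, or better constraints, would make duplicate pruning efficient. Our lower bounds address all such choices at once. We know of no earlier bound of this kind.

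The difficulty is that duplicate pruning relies on the pigeonhole principle: a long plan must repeat a configuration. A CT has to establish this while constraining one agent at a time. This is a form of \emph{collision finding}. In that problem, each of $p$ players holds a string of length $T>q^p$ over $q$ symbols. They must find two positions (pigeons) $t\ne t'$ such that every string has the same symbol at $t$ as at $t'$.

For two players, Hrube\v{s} and Pudl\'ak~\cite{hp} proved a $q^{\Omega(1)}$ deterministic communication bound for all $T$. Itsykson and Riazanov~\cite{ir} proved a randomized bound of $\Omega(q)$ for $T=q^2+1$. Beame and Whitmeyer~\cite{bw} extended $\Omega(q)$ to all $T$ for deterministic protocols. For $p$ players they proved a randomized bound of $\Omega(q^{p-1}2^{-p}\log p)$ when $T\le q^p+2^{p-2}q$. A CT may refer to any number of time steps, so we need many players and unrestricted $T$ together. For deterministic protocols and fixed $p$, we obtain the tight bound $\Theta(q^{p-1}\log q)$.

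\section{Mechanics of Refutation}

At a CT node, let $X_i$ be the set of paths that satisfy the constraints on agent $i$. We call $X_1\times\dots\times X_k$ the \emph{box} of the node. The box of the root contains all plans. An \emph{atom} is a condition of one of the forms
\[
\pi_i(t)=v,\qquad (\pi_i(t),\pi_i(t+1))=(u,v)\ \text{ with }u\ne v,\qquad \pi_i(t)=\pi_i(t')\ \text{ with }t\ne t'.
\]

\begin{definition}\textbf{Splits:}
\begin{enumerate}
\item A \emph{conflict split} takes the two atoms that describe a vertex or swap conflict. It has two children, each of which forbids one atom.
\item A \emph{TRD split} at times $t<t'$ has $k$ children, and child $i$ requires $\pi_i(t)\ne\pi_i(t')$. It is allowed when every plan in the box has makespan greater than $t$.
\item A \emph{case split} takes an agent $i$ and any set $A$ of paths. Its two children require $\pi_i\in A$ and $\pi_i\notin A$. It is \emph{atomic} if $A$ is defined by an atom.
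\end{enumerate}
\end{definition}

\begin{definition}\textbf{Refutation:}
A refutation is a finite tree of splits in which every leaf has an empty box. Its \emph{size} is its number of leaves. It is \emph{plain} if it has no case splits, \emph{atomic} if all its case splits are atomic, and \emph{general} if there is no restriction.
\end{definition}

The TRD split is the unit-time form of the split in~\cite{trdp}, and it is sound for the reason given there. Suppose a solution has $\Pi(t)=\Pi(t')$ and makespan greater than $t$. Deleting the steps between $t$ and $t'$ lowers every cost that exceeds $t$ and changes no other cost. Thus no split loses an optimal solution, and only unsolvable instances have refutations. Our lower bounds do not use the condition on the makespan.

A low-level search is \emph{exact} if it returns a cheapest path in $X_i$ whenever $X_i\ne\emptyset$. With such a search, a run of CBS+TRDP that reports failure has generated a plain refutation, whose leaves are the discarded children. This holds for any node order, choice of conflicts and tie-breaking. It also holds with bypassing~\cite{bypass,trdp}, which does not change the box. Disjoint splitting gives an atomic refutation, at the cost of a factor $O(k)$ in size. Indeed, each negative constraint that it infers for another agent is a conflict split with one empty child.

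\begin{definition}\textbf{Rooms:}
Let $r,q\ge2$. An instance has \emph{$r$ rooms of size $q$} if, after renumbering the agents, there are disjoint sets $Q_1,\dots,Q_k\subseteq V$ with $start_i\in Q_i$ such that $Q_1,\dots,Q_r$ are two-way cliques of $q$ vertices and the other sets are singletons. The elements of $\Q=Q_1\times\dots\times Q_k$ are called \emph{labels}.
\end{definition}

A room of size two is just a start and a free neighbor. Given a refutation, we fix $T\ge1$ at least as large as every time named in its conflict, TRD and atomic splits.

\begin{lemma}\label{lem:rooms}
Every assignment of labels to the times $0,\dots,T$ that begins with the start configuration extends to a plan. Every conflict split has a child whose new constraint holds for all such plans.
\end{lemma}
\begin{proof}
After time $T$, each agent returns to its start and follows any path to its goal. The two atoms of a conflict name a common vertex. That vertex lies outside the room of at least one of the two agents, and that agent's atom is false.
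\end{proof}

Our worst-case instance is the \emph{flower}. It has disjoint two-way cliques $Q_1,\dots,Q_k$ of size $q$, and an undirected star with hub $c$ and leaves $v_1,\dots,v_k$. Agent $i$ starts in $Q_i$, a one-way arc leads from $start_i$ to $v_i$, and $goal_i=v_{i+1}$, with indices modulo $k$. The flower has $kq+k+1$ vertices and $k$ rooms of size $q$.

\begin{lemma}\label{lem:flower}
The flower is unsolvable.
\end{lemma}
\begin{proof}
No agent can leave the star. In a solution, consider the first time at which all agents are in it. Some agent $i$ has just entered and stands at $v_i$. From then on, say that an agent at a leaf owns that leaf, and that an agent at the hub owns the unique empty leaf. An agent leaving the hub can only move to the empty leaf. An agent entering the hub leaves its own leaf empty. Ownership therefore never changes, and agent $i$ never reaches $v_{i+1}$.
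\end{proof}

\section{Disjoint Duplicate Pruning in CBS}

We first give an algorithm, against which the lower bounds can be compared. Algorithm~\ref{alg} differs from CBS+TRDP in two ways. It chooses the duplicate that ends earliest. It also makes the children disjoint, in the manner of Lawler~\cite{lawler} and of disjoint splitting~\cite{disjoint}.

\begin{algorithm}[h]
\caption{CBS with disjoint duplicate pruning}
\label{alg}
\begin{algorithmic}[1]
\State Put the root, with a cheapest path for each agent, in $OPEN$
\While{$OPEN\ne\emptyset$}
\State Remove a node whose plan $\Pi$ has the least objective value
\If{$\Pi(t)=\Pi(t')$ for some $t<t'\le\text{makespan}(\Pi)$}
\State Choose $t'$ least, and let $\alpha_1,\dots,\alpha_k$ be the atoms $\pi_i(t)=\pi_i(t')$
\ElsIf{$\Pi$ has a conflict}
\State Let $\alpha_1,\alpha_2$ be its atoms
\Else\ \Return $\Pi$
\EndIf
\For{each $\alpha_j$}
\State Create a child that adds the constraints $\alpha_1,\dots,\alpha_{j-1},\neg\alpha_j$
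\State Replan the agent of $\alpha_j$ exactly; if it has a path, put the child in $OPEN$
\EndFor
\EndWhile
\State \Return ``unsolvable''
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:alg}
Algorithm~\ref{alg} is optimal and complete, and puts at most $n^{kn^k}$ nodes in $OPEN$. On an unsolvable instance it yields an atomic refutation of size at most $2kn^{kn^k}$.
\end{thm}
\begin{proof}
Let $H=n^k$. Some configuration repeats among $\Pi(0),\dots,\Pi(H)$. Hence a chosen duplicate has $t'\le H$, and a conflict is chosen only when the makespan is below $H$. All constraints thus concern times up to $H$. In particular, exact replanning is a finite task.

Take two nodes that enter $OPEN$. If one is an ancestor of the other, their plans disagree on an atom chosen at the ancestor. Otherwise their plans disagree on an atom chosen at their last common ancestor. So the sequences $\Pi(1),\dots,\Pi(H)$ of these nodes are all different, and there are at most $n^{kH}$ of them.

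Each path of $\Pi$ is cheapest in its set $X_i$. Hence no plan in the box has a smaller makespan or flowtime than $\Pi$, and the TRD split at a chosen duplicate is allowed. The children omit only plans that satisfy every $\alpha_j$, and none of those is an optimal solution. Best-first order therefore returns an optimal solution whenever a solution exists.

Finally, an expansion consists of case splits on the $\alpha_j$ in turn. In the branch where all of them hold, the conflict or TRD split has only empty children. This gives at most $2k$ leaves per expansion.
\end{proof}

\section{Theoretical Analysis}

The analysis has three parts. We bound plain and atomic refutations from below by an adversary argument. We then bound general refutations from below through collision finding. Lastly, we construct the remaining refutations and collect the bounds.

\subsection{Plain and Atomic Refutations}

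The adversary keeps the agents in their rooms and gives distinct labels to heavily constrained times. The counting follows the Prover--Delayer method~\cite{pi}, in its asymmetric form~\cite{bgl} for the second claim.

\begin{lemma}\label{lem:adv}
Suppose an instance has $r$ rooms of size $q$.
\begin{enumerate}
\item Every plain refutation has size at least $r^{d(m-1)/2}$, where $d=\lfloor q/2\rfloor$ and $m=\lceil q/2\rceil q^{r-1}$.
\item If $q\ge4$, every atomic refutation has size at least $(q/4)^{q^r/32}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, use the stated $d,m$ and put $\lambda=r$. For the second, put $d=\lfloor q/4\rfloor$, $m=\lfloor q^r/4\rfloor$ and $\lambda=(d+1)^{1/(2d)}$. In both cases $1<\lambda\le r$ and $m\le q^r-dq^{r-1}$.

\emph{Records.} Consider a set $F\subseteq\{0,\dots,T\}$ of \emph{pinned} times with $0\in F$, an injective map $\ell:F\to\Q$ that sends $0$ to the start configuration, and a set $R$ of negated atoms of agents $1,\dots,r$. The \emph{load} of a time is the number of members of $R$ that mention it. A \emph{completion} is an assignment of labels to $0,\dots,T$ that extends $\ell$, satisfies $R$, and uses no label of $\ell(F)$ at an unpinned time. It need not be injective. We call $(F,\ell,R)$ a \emph{record} for a node if:
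\begin{enumerate}
\item[(a)] $\ell$ satisfies each member of $R$ whose times are all pinned;
\item[(b)] each unpinned time has load less than $d$;
\item[(c)] every completion satisfies all constraints of the node.
\end{enumerate}
Its \emph{weight} $w$ is $d|F|$ plus the total load of the unpinned times. The root has a record of weight $d$.

Once its other time, if any, has a label, a member of $R$ excludes at most $q^{r-1}$ labels for a time $t$. Hence, if $|F|<m$ and $t$ has load at most $d$, some label outside $\ell(F)$ remains for $t$. This has two consequences.

First, if $w<dm$, we can build a completion one time after another. By Lemma~\ref{lem:rooms}, the node then has a nonempty box and is not a leaf.

Second, if $w+2\le dm$, we can \emph{note} a negated atom of an agent $i\le r$. We add it to $R$, which raises the weight by at most two. We then pin each unpinned time whose load has reached $d$. Pinning such a time leaves the weight unchanged, and just before it we have $d|F|+d\le dm$, so a label is available. Every new completion is an old completion that satisfies the added constraint. The result is a record for a child that adds this constraint.

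\emph{Counting leaves.} We show, by induction from the leaves, that a node with a record of weight $w$ has at least $L(w)=\lambda^{(dm-w)/2}$ leaves in its subtree. This is trivial if $w\ge dm$. Let $w<dm$, so that the node has a split. A child that adds a negated atom of an agent $i\le r$ has at least $L(w+2)$ leaves. This follows by noting the atom if $w+2\le dm$, and is trivial otherwise.

At a conflict split, Lemma~\ref{lem:rooms} lets the record pass unchanged to a child. At a TRD split with both times pinned, the two labels differ for some agent, and the record passes unchanged to that agent's child. At any other TRD split, the first $r$ children have at least $rL(w+2)\ge L(w)$ leaves in total. The value $L(d)$ gives the first claim.

It remains to treat a case split on an atom $\alpha$ of agent $i$. If $\alpha$ has the same truth value in all completions, the record passes unchanged to a child. Otherwise $i\le r$ and $\neg\alpha\notin R$, and the negative child has at least $L(w+2)$ leaves. For the positive child, take a completion that satisfies $\alpha$ and pin the unpinned times of $\alpha$ to their labels in it. This gives a record of weight at most $w+2d$, unless two new labels coincide.

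They can coincide only if $\alpha$ is $\pi_i(t)=\pi_i(t')$ with both times unpinned. In that case we choose the two labels afresh, uniformly among pairs that agree for agent $i$. Fewer than $2d-1$ members of $R$ become fully pinned, and each fails with probability at most $1/q$. The labels coincide with probability at most $1/q$. One of them lies in $\ell(F)$ with probability at most $2|F|/q^r<1/2$. These probabilities sum to less than one, so some choice gives the required record.

The two children thus have at least $L(w)(\lambda^{-1}+\lambda^{-d})$ leaves. This is at least $L(w)$, because
\[
1-\lambda^{-1}\le\frac{\ln(d+1)}{2d}\le\frac1{\sqrt{d+1}}=\lambda^{-d}.
\]
At the root, $L(d)=(d+1)^{(m-1)/4}$. Since $d+1\ge q/4$ and $m-1\ge q^r/8$, the second claim follows.
\end{proof}

\subsection{General Refutations}

A general case split can involve all times at once, so loads no longer measure progress. We use a signed measure of total mass one that nearly vanishes on every box that forces a duplicate. Truncating a density to obtain such a measure is an idea from pseudo-calibration~\cite{barak,dpr}. The gain per time step comes from Gowers's quasirandom groups~\cite{gowers}, which Gowers and Viola~\cite{gv} have applied to other communication problems.

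Let $p\ge2$. Let $\Gamma$ be a nontrivial finite group whose nontrivial irreducible complex representations all have dimension at least $D$. Let $x=(x_1,\dots,x_p)$ be uniform in $(\Gamma^T)^p$, and write $x(t)=(x_1(t),\dots,x_p(t))$ for $1\le t\le T$. Norms and inner products refer to the uniform distribution. Here a \emph{box} is a product of $p$ subsets of $\Gamma^T$. It is \emph{repeating} if there are $t\ne t'$ such that $x(t)=x(t')$ throughout the box.

For a function $f$ of $x$, or of a single $x_j$, let $\E_t$ average over the coordinate at time $t$. For $S\subseteq\{1,\dots,T\}$, put
\[
f^S=\prod_{t\in S}(I-\E_t)\prod_{t\notin S}\E_t\,f .
\]
The maps $f\mapsto f^S$ are mutually orthogonal projections that sum to the identity~\cite[Section 8.3]{od}. An element $g\in\Gamma^T$ acts by replacing every $x_j(t)$ with $g(t)x_j(t)$. Let $P$ average a function over this action. Then $P$ is an orthogonal projection and commutes with every $\E_t$.

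\begin{lemma}\label{lem:level}
For every box $B$ and every $w\ge1$,
\[
\sum_{|S|=w}\|(P1_B)^S\|\le\bigl(epD^{-1/4}\bigr)^w .
\]
\end{lemma}
\begin{proof}
Write $1_B(x)=\prod_jf_j(x_j)$ with indicator functions $f_j$. Put $\mu_j(A)=\|f_j^A\|^2$, so that $\sum_A\mu_j(A)\le1$. For a tuple $\sigma=(S_1,\dots,S_p)$ of sets of times, put
\[
u_j=f_j^{S_j},\qquad u_\sigma(x)=\prod_ju_j(x_j),\qquad \mu(\sigma)=\prod_j\mu_j(S_j),\qquad U_j=S_j\setminus\bigcup_{i<j}S_i .
\]
Then $(P1_B)^S$ is the sum of $Pu_\sigma$ over the tuples with union $S$. These terms are orthogonal, since the action preserves the tensor product of the component spaces indexed by $\sigma$. If a time $t$ lies in exactly one $S_j$, then averaging over $g(t)$ gives $Pu_\sigma=0$. So only \emph{double covers} contribute, that is, tuples in which each element of the union lies in at least two sets.

\emph{One term.} We have $\|Pu_\sigma\|^2=\E_g\prod_j\langle u_j,gu_j\rangle$, and factor $j$ depends only on $g$ restricted to $S_j$. The function $u_j$ lies in the tensor product, over $t\in S_j$, of the spaces of mean-zero functions on $\Gamma$. As a representation of $\Gamma^{U_j}$, this space is an orthogonal sum of irreducible subspaces of dimension at least $D^{|U_j|}$.

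In an irreducible subspace of dimension $D'$, Schur orthogonality gives $\E_h|\langle u,hv\rangle|^2=\|u\|^2\|v\|^2/D'$. Summing over the subspaces, with the triangle and Cauchy--Schwarz inequalities, we obtain
\[
\E_{h\in\Gamma^{U_j}}|\langle u,hv\rangle|\le D^{-|U_j|/2}\|u\|\|v\|
\]
for all $u,v$ in the space. Hence, whatever the values of $g$ outside $U_j$, the average of $|\langle u_j,gu_j\rangle|$ over its values on $U_j$ is at most $D^{-|U_j|/2}\|u_j\|^2$. Factors $1,\dots,j-1$ do not depend on those values. Averaging over $U_p$, then $U_{p-1}$, and so on, gives
\begin{equation}\label{eq:term}
\|Pu_\sigma\|^2\le D^{-w/2}\mu(\sigma)
\end{equation}
when the union of $\sigma$ has size $w$.

\emph{Summing the terms.} For $U=(U_1,\dots,U_p)$ of total size $w$, let $W(U)$ be the sum of $\mu(\sigma)$ over the double covers that give $U$. We consider only those $U$ with $W(U)>0$. By \eqref{eq:term}, the sum in the lemma is at most $D^{-w/4}\sum_U\sqrt{W(U)}$. Put
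\[
\nu_j(A)=\sum_{A'\supseteq A,\ |A'|\le w}\mu_j(A'),\qquad \nu(U)=\prod_j\nu_j(U_j).
\]
By Cauchy--Schwarz,
\[
\Bigl(\sum_U\sqrt{W(U)}\Bigr)^2\le\Bigl(\sum_U\nu(U)\Bigr)\Bigl(\sum_\sigma\prod_j\frac{\mu_j(S_j)}{\nu_j(U_j)}\Bigr),
\]
where $\sigma$ ranges over double covers with union of size $w$ and $\mu(\sigma)>0$. It suffices to bound each factor by $\binom{pw}{w}\le(ep)^w$.

For the first factor, expand each $\nu_j$. Any $p$ sets of size at most $w$ admit at most $\binom{pw}w$ choices of subsets with total size $w$, and the products of the $\mu_j$ sum to at most one.

For the second factor, observe that a double cover has $U_j\subseteq S_{j+1}\cup\dots\cup S_p$. Define its \emph{code} by listing, for each $j$, the ranks of the elements of $U_j$ within this union. There are at most $\binom{pw}w$ codes. Fix one and run the following experiment for $j=p,\dots,1$. Recover $U_j$ from the code and the sets already drawn. Then draw $S_j\supseteq U_j$ of size at most $w$ with probability $\mu_j(S_j)/\nu_j(U_j)$. Abort if either step is undefined. Each $\sigma$ with this code is drawn with probability equal to its summand, so these summands total at most one.
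\end{proof}

\begin{lemma}\label{lem:partition}
Let $K=|\Gamma|^{p-1}$. For every $T$, a partition of $(\Gamma^T)^p$ into repeating boxes has at least $\frac14\bigl(D^{1/4}/(5p)\bigr)^{K-1}$ parts.
\end{lemma}
\begin{proof}
Put $\theta=epD^{-1/4}$. We may assume $\theta\le1$, since otherwise the claim is trivial. Left multiplication by $\Gamma$ divides $\Gamma^p$ into $K$ orbits of equal size. For $|S|\le K$, consider the event that the points $x(t)$, $t\in S$, lie in distinct orbits. Let $\delta_S$ be its indicator divided by its probability. That probability is at least $K!/K^K\ge e^{-K}$, so $\|\delta_S\|\le e^{K/2}$. For $S'\subseteq S$, averaging $\delta_S$ over the times in $S\setminus S'$ gives $\delta_{S'}$. Define
\[
\eta_S=(\delta_S)^S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\delta_{S'},\qquad \Phi=\sum_{|S|\le K}\eta_S .
\]
Then $P\eta_S=\eta_S$, $\|\eta_S\|\le e^{K/2}$ and $\E\Phi=1$.

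Let $B$ be a box that repeats at $t,t'$. If $S$ avoids $t,t'$ and $|S|\le K-2$, then
\[
\sum_{A\subseteq\{t,t'\}}\eta_{S\cup A}=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\delta_{S'\cup\{t,t'\}},
\]
which is zero on $B$. Every term of $\Phi$ outside these groups of four has an index set of size $K-1$ or $K$. Also $\langle1_B,\eta_S\rangle=\langle(P1_B)^S,\eta_S\rangle$. Lemma~\ref{lem:level} therefore gives
\[
|\langle1_B,\Phi\rangle|\le e^{K/2}(\theta^{K-1}+\theta^K)\le2\sqrt e\,(\sqrt e\,\theta)^{K-1}\le4\bigl(5pD^{-1/4}\bigr)^{K-1}.
\]
Over the parts of a partition, these inner products sum to $\E\Phi=1$.
\end{proof}

We now apply this to CTs. For $s\ge2$, the group $\mathrm{SL}_2(2^s)$ has order $8^s-2^s$, and its nontrivial irreducible representations have dimension at least $2^s-1$~\cite[Section 38]{dornhoff}.

\begin{lemma}\label{lem:general}
Suppose an instance has $r$ rooms of size $q$, and has a general refutation of size $L$.
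\begin{enumerate}
\item For fixed $r$ and growing $q$, $\log L=\Omega(q^{r-1}\log q)$.
\item For $q=2$ and growing $r$, $\log L=\Omega(2^r/r^{24})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $ap\le r$ and $|\Gamma|<q^a$. Form $p$ disjoint teams of $a$ agents from the first $r$ agents. For each team, identify $\Gamma$ with a set of joint positions in its rooms that excludes its start position. Each $x\in(\Gamma^T)^p$ then gives a plan $\Pi_x$. At times $1,\dots,T$, team $j$ follows $x_j$ and all other agents wait. Each agent's path is then extended as in Lemma~\ref{lem:rooms}, in a way that depends only on that agent's own first $T$ steps.

Send $\Pi_x$ down the tree. At a case split it goes to the child that contains it. At a conflict split all the plans go to one child given by Lemma~\ref{lem:rooms}. At a TRD split it goes to the first child that contains it, and stops if there is none.

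The leaves are empty, so every $\Pi_x$ stops at a TRD split, whose times satisfy $\Pi_x(t)=\Pi_x(t')$. Here $t\ge1$, since the start positions were excluded. Stopping at a given node is a conjunction of conditions on single agents. The stopping nodes therefore partition $(\Gamma^T)^p$ into repeating boxes. There are fewer than $L$ internal nodes, so the bound of Lemma~\ref{lem:partition} applies to $L$.

Take $\Gamma=\mathrm{SL}_2(2^s)$. For the first claim, let $a=1$, $p=r$, and $s$ be largest with $8^s\le q$. Then $|\Gamma|=\Theta(q)$ and $D=\Theta(q^{1/3})$. For the second, let $s$ be least with $2^s-1\ge(10r)^4$, and let $a=3s$ and $p=\lfloor r/a\rfloor$. For large $r$ we have $p\ge2$, $D^{1/4}/(5p)\ge2$, and
\[
K\ge8^{s(p-1)}(1-p4^{-s})\ge2^{r-6s-1}=\Omega(2^r/r^{24}).\qedhere
\]
\end{proof}

\subsection{Upper Bounds}

Splitting on every pair among $n^k+1$ times would give depth of order $n^{2k}$. To do better, we find a pair of times at which \emph{every} child of the TRD split makes progress.

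\begin{lemma}\label{lem:pair}
Let $\xi_1,\dots,\xi_k$ be random maps from a set of $M>2n^k$ times to $V$. There are $t\ne t'$ such that $\Pr[\xi_i(t)=\xi_i(t')]\ge1/(2kn)$ for every $i$.
\end{lemma}
\begin{proof}
We may take the maps to be independent. Write $\rho_i(t,t')$ for the probability in the statement. Summing over all ordered pairs, including equal ones, put
\[
Z=\sum_{t,t'}\prod_i\rho_i(t,t'),\qquad Z_j=\sum_{t,t'}\prod_{i\ne j}\rho_i(t,t').
\]
Group the times by their values under all the maps. Then $Z$ is the expected sum of the squared group sizes, and $Z_j$ is the same quantity without $\xi_j$. One map divides a group into at most $n$ parts. So Cauchy--Schwarz gives $Z\ge Z_j/n$ and $Z\ge M^2/n^k>2M$. If every pair $t\ne t'$ had some $\rho_j(t,t')<1/(2kn)$, we would have $Z\le M+\sum_jZ_j/(2kn)\le M+Z/2$, a contradiction.
\end{proof}

We also need to limit the number of swap conflicts. Let $G_2$ be the undirected graph of two-way edges. Call an edge \emph{critical} if it is a bridge after the deletion of some set of at most $k-2$ vertices from $G_2$.

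\begin{lemma}\label{lem:critical}
There are at most $2^kn$ critical edges. In an unsolvable instance, every plan has a vertex conflict or a swap conflict on a critical edge.
\end{lemma}
\begin{proof}
Keep each vertex independently with probability $1/2$. A critical edge is a bridge of the remaining graph with probability at least $2^{-k}$, and that graph has fewer than $n$ bridges. This proves the count.

Suppose all conflicts of a plan are swaps on edges that are not critical. Replace each step as follows. First move the agents that do not swap, while the others wait. This causes no conflict, since a swap leaves the same two vertices occupied. Then perform the swaps one at a time. The edge $uv$ of a swap lies on a cycle of $G_2$ that avoids the other $k-2$ agents. The agent at $u$ steps to its other neighbor on the cycle, the agent at $v$ moves to $u$, and the first agent continues around to $v$. The result is a solution.
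\end{proof}

\begin{lemma}\label{lem:upper}
For fixed $k$, every unsolvable instance has a plain refutation of size $2^{O(n^{k+1}\log n)}$ and a general refutation of size $2^{O(n^{k-1}\log n)}$.
\end{lemma}
\begin{proof}
\emph{Plain.} Put $M=2n^k+1$. While the box contains a plan of makespan less than $M$, split on a conflict of that plan given by Lemma~\ref{lem:critical}. Each child receives a constraint that is new on its branch. There are at most $kM(n+2^{k+1}n)$ such constraints, so this phase has depth $O(n^{k+1})$.

After this phase, all TRD splits at times below $M$ are allowed. At a node with a nonempty box, let $Y_i$ be the set of restrictions of paths in $X_i$ to the times $0,\dots,M-1$. Apply Lemma~\ref{lem:pair} to uniform elements of the $Y_i$, and split at the resulting pair. In every child, $\prod_i|Y_i|$ is multiplied by at most $1-1/(2kn)$. The product starts at no more than $n^{kM}$, so every box is empty within $2k^2nM\ln n+1$ further splits. Each node has at most $k$ children, which gives the bound.

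\emph{General.} A chain of case splits can divide one agent's paths into any finite number of classes. Put $H=n^k$. First ask, for each agent in turn, whether its cost exceeds $H$.

In the $k$ branches where some cost does, let $I_0=\{0,\dots,H\}$. For $j=1,\dots,k$, split according to the lexicographically first set $I_j\subseteq I_{j-1}$ of $n^{k-j}+1$ times on which $\pi_j$ is constant. Such a set exists by the pigeonhole principle. This is the standard protocol for collision finding, and it has at most $\prod_j(H+1)^{n^{k-j}+1}=2^{O(n^{k-1}\log n)}$ outcomes. The TRD split at the pair $I_k$ is allowed and has only empty children.

In the remaining branch, $\Pi(H)$ is the goal configuration, and we bisect as in Savitch's theorem~\cite{savitch}. Maintain times $t<t'$, initially $0$ and $H$, at which the box fixes the configuration. The first configuration is reachable from the start without conflicts, and the second is not. Split on the configuration at the midpoint, and keep a half with the same property. After at most $\lceil\log_2H\rceil$ rounds, $t'=t+1$. All plans in a nonempty box then share a conflict in that step, and its split has two empty children. This branch has $2^{O(\log^2n)}$ leaves.
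\end{proof}

The last paragraph shows where the cost lies. With case splits, the plans of makespan at most $n^k$ can be refuted by a quasi-polynomial tree, although finding it uses knowledge of reachability. The large trees are needed only to exclude the longer plans, which a cutoff would discard at once.

We can now state the main results.

\begin{thm}\label{thm:every}
Suppose an unsolvable instance, in which every agent has a path, has $r\ge2$ rooms of size two. Then every plain refutation has size at least $r^{(2^{r-1}-1)/2}$. In particular, CBS+TRDP with an exact low-level search cannot report failure before generating that many nodes. Every general refutation has size $2^{\Omega(2^r/r^{24})}$.
\end{thm}
\begin{proof}
Take $q=2$ in Lemmas~\ref{lem:adv} and~\ref{lem:general}.
\end{proof}

\begin{thm}\label{thm:main}
Fix $k\ge2$. Over unsolvable instances with $k$ agents on directed graphs with $n$ vertices, the maximum of the logarithm of the smallest refutation size is
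\begin{enumerate}
\item $\Omega(n^{k+1})$ and $O(n^{k+1}\log n)$ for plain refutations;
\item $\Theta(n^k\log n)$ for atomic refutations;
\item $\Theta(n^{k-1}\log n)$ for general refutations.
\end{enumerate}
\end{thm}
\begin{proof}
The upper bounds are Theorem~\ref{thm:alg} and Lemma~\ref{lem:upper}. For the lower bounds, take the flower with $q=\lfloor(n-1)/k\rfloor-1$ and add isolated vertices to reach $n$. It is unsolvable by Lemma~\ref{lem:flower}. Apply Lemmas~\ref{lem:adv} and~\ref{lem:general} with $r=k$.
\end{proof}

\begin{corollary}
Fix $p\ge2$. For every $T>q^p$, the deterministic communication complexity of collision finding is $\Theta(q^{p-1}\log q)$, with constants independent of $T$. Here each player sees only its own string, messages are public, and the transcript must determine the answer.
\end{corollary}
\begin{proof}
Restrict the symbols to a copy of $\mathrm{SL}_2(2^s)$, with $s$ largest such that $8^s\le q$. The transcripts partition the inputs into repeating boxes, so Lemma~\ref{lem:partition} gives the lower bound. For the upper bound, the players announce nested sets as in Lemma~\ref{lem:upper}, within the first $q^p+1$ positions.
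\end{proof}

\section{Reasoning About Fewer Than $k$ Agents}

Barrier and range constraints~\cite{symmetry} exclude many conflicts in one split. They use two sets of paths such that every path in the first collides with every path in the second. In principle, reasoning of this kind can recognize a two-agent deadlock at once, whatever the bystanders do. We show that it does not remove the lower bound on the flower.

A \emph{coalition split} takes a set $J$ of agents with $2\le|J|<k$, and a set of paths $A_j$ for each $j\in J$. Every choice of one path from each $A_j$ must contain a conflict. Child $j$ requires $\pi_j\notin A_j$. We place no limit on how the sets are described or computed.

\begin{thm}
On the flower, both bounds of Lemma~\ref{lem:general}, with $r=k$, hold for general refutations that may also use coalition splits.
\end{thm}
\begin{proof}
We choose the extensions in the proof of Lemma~\ref{lem:general} more carefully. Fix an agent $j$ and its first $T$ steps. For $\tau>T$, consider the extension that returns to $start_j$, waits there until time $\tau$, and then visits $v_j,c,v_{j+1}$. The coalition splits of the tree mention finitely many sets of paths. So there are infinitely many $\tau$ whose extensions belong to exactly the same ones among these sets. Use one of those extensions in the plans $\Pi_x$.

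We claim that every coalition split has an agent $j\in J$ none of whose chosen paths lies in $A_j$. Otherwise, take a chosen path in $A_j$ for each $j\in J$. Its departure can be made arbitrarily late without leaving $A_j$. Since $J$ omits an agent, we can order $J$ so that $j+1$ precedes $j$ whenever both belong to $J$, with indices modulo $k$. Let the agents depart in this order, at least four steps apart. They cross the star one at a time, and agent $j$ passes $v_j$ before agent $j-1$ can stop there. These paths have no conflict, contrary to the definition of the split.

All plans $\Pi_x$ that reach a coalition split can therefore be sent to one child, as at a conflict split. The rest of the proof is unchanged.
\end{proof}

\section{Conclusion}

In classic MAPF with an exact low-level search, duplicate pruning can make CBS complete. On an unsolvable instance in which each agent has a path, however, the tree is doubly exponential in the number of agents that have a room. For fixed $k$ on directed graphs, positive constraints and arbitrary single-agent constraints lower the exponent of $n$ in the logarithm of its size from $k+1$ to $k$ and to $k-1$.

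A factor of $\log n$ remains open for plain refutations. The flower uses one-way arcs, and we have not determined the exponents for undirected graphs. For $k\ge4$ they are smaller by at most two, as a two-cell swap beside $k-2$ cliques shows. Our upper bounds count only high-level nodes. Our lower bounds do not cover cutoffs, the merging of agents as in CBS*~\cite{cbsstar}, or learning across branches~\cite{lazy}. They show that some mechanism beyond the splits studied here is necessary to avoid doubly exponential trees.

\begin{thebibliography}{99}
\bibitem{barak} B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. \emph{SIAM Journal on Computing} 48, 2019.
\bibitem{bw} P. Beame and M. Whitmeyer. Multiparty communication complexity of collision-finding and cutting planes proofs of concise pigeonhole principles. \emph{ICALP}, 2025. arXiv:2411.07400.
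\bibitem{bgl} O. Beyersdorff, N. Galesi and M. Lauria. A lower bound for the pigeonhole principle in tree-like resolution by asymmetric Prover--Delayer games. \emph{Information Processing Letters} 110, 2010.
\bibitem{bypass} E. Boyarski, A. Felner, G. Sharon and R. Stern. Don't split, try to work it out: Bypassing conflicts in multi-agent pathfinding. \emph{ICAPS}, 2015.
\bibitem{dpr} S. F. de Rezende, A. Potechin and K. Risse. Clique is hard on average for unary Sherali--Adams. \emph{FOCS}, 2023.
\bibitem{dornhoff} L. Dornhoff. \emph{Group Representation Theory, Part A}. Marcel Dekker, 1971.
\bibitem{lazy} G. Gange, D. Harabor and P. J. Stuckey. Lazy CBS: Implicit conflict-based search using lazy clause generation. \emph{ICAPS}, 2019.
\bibitem{gordon} O. Gordon, Y. Filmus and O. Salzman. Revisiting the complexity analysis of conflict-based search: New computational techniques and improved bounds. \emph{SoCS}, 2021.
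\bibitem{gowers} W. T. Gowers. Quasirandom groups. \emph{Combinatorics, Probability and Computing} 17, 2008.
\bibitem{gv} W. T. Gowers and E. Viola. The communication complexity of interleaved group products. \emph{STOC}, 2015.
\bibitem{hp} P. Hrube\v{s} and P. Pudl\'ak. Random formulas, monotone circuits, and interpolation. \emph{FOCS}, 2017.
\bibitem{ir} D. Itsykson and A. Riazanov. Proof complexity of natural formulas via communication arguments. \emph{CCC}, 2021.
\bibitem{kms} D. Kornhauser, G. Miller and P. Spirakis. Coordinating pebble motion on graphs, the diameter of permutation groups, and applications. \emph{FOCS}, 1984.
\bibitem{lawler} E. L. Lawler. A procedure for computing the $K$ best solutions to discrete optimization problems and its application to the shortest path problem. \emph{Management Science} 18, 1972.
\bibitem{disjoint} J. Li, D. Harabor, P. J. Stuckey, A. Felner, H. Ma and S. Koenig. Disjoint splitting for multi-agent path finding with conflict-based search. \emph{ICAPS}, 2019.
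\bibitem{symmetry} J. Li, D. Harabor, P. J. Stuckey, H. Ma, G. Gange and S. Koenig. Pairwise symmetry reasoning for multi-agent path finding search. \emph{Artificial Intelligence} 301, 2021.
\bibitem{od} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{pi} P. Pudl\'ak and R. Impagliazzo. A lower bound for DLL algorithms for $k$-SAT. \emph{SODA}, 2000.
\bibitem{savitch} W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{Journal of Computer and System Sciences} 4, 1970.
\bibitem{cbs} G. Sharon, R. Stern, A. Felner and N. R. Sturtevant. Conflict-based search for optimal multi-agent pathfinding. \emph{Artificial Intelligence} 219, 2015.
\bibitem{stern} R. Stern et al. Multi-agent pathfinding: Definitions, variants, and benchmarks. \emph{SoCS}, 2019.
\bibitem{trdp} T. T. Walker and N. R. Sturtevant. On the completeness of conflict-based search: Temporally-relative duplicate pruning. arXiv preprint, August 2024.
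\bibitem{cbsstar} R. Yehoshua, A. Felner and R. Stern. Complete conflict-based search for multi-agent path finding. arXiv:2612.24166, 2026.
\end{thebibliography}

\end{document}
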